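# A Short Proof that the Tangent Kernel of Nonlinear Physics-Informed Neural Networks Is Random

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) of a wide Physics-Informed Neural Network (PINN) has a deterministic limit at initialization when the underlying Partial Differential Equation (PDE) is linear. A theorem of Bonfanti, Bruno and Cipriani states that for a nonlinear PDE the limit is a random matrix with an explicit law. We give a short, self-contained proof. Given the hidden layer, the network and its derivatives are exactly Gaussian, and their covariance is a summand of their tangent kernel. One application of the law of large numbers therefore identifies the limit, and no central limit theorem is needed. If the limit were deterministic, the nonlinearity would solve an eikonal equation on the whole space, which forces it to be affine. The argument covers every continuously differentiable nonlinearity, in every order and dimension.

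## 1 Introduction

PINNs approximate the solution of a PDE by a neural network trained to make the residual small at finitely many points [13]. Under gradient flow, the residuals are driven by the Gram matrix of their parameter gradients, known as the NTK [7]. Many convergence analyses replace this matrix by a fixed deterministic one at large width. It is therefore useful to know for which equations that replacement is valid.

**Related works.** Wang, Yu and Perdikaris [15] obtained a deterministic limit in the linear setting. Liu, Zhu and Belkin [9] showed that a nonlinear output map destroys the constancy of the kernel. Nonlinear PDEs have been studied under the scaling $m^{-s}$ with $s>1/2$, where $m$ is the width and the random sum defining the network vanishes at initialization [14, 17].

The closest work is that of Bonfanti, Bruno and Cipriani [1], whose main theorem [1, Theorem 3.4] treats $s=1/2$. They factor the kernel by the chain rule and prove a separate limit theorem for each kind of factor. One uses the central limit theorem, uniform integrability and a covariance computation. The other uses the law of large numbers for each type of parameter. Their proof ends once convergence is established. Two further facts are needed to see that the limit is random: the Gaussian limit must be nondegenerate, and the kernel must be a nonconstant function of it. Both are asserted without proof in [1, Appendix D], where the nonlinearity is analytic.

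**Our contributions.** We prove all three assertions of [1, Theorem 3.4]: the kernel converges, the limit law is explicit, and the limit is not deterministic. We keep the chain-rule factorization and the final use of Slutsky's lemma from [1]. The simplification is that the law of large numbers for the middle factor already determines the law of the outer factors, so the first of the two limit theorems can be dropped. We then reduce randomness to a rigidity property of the eikonal equation, which we prove in a few lines.

The tools themselves are known. Conditioning on hidden layers is a standard route to Gaussian limits of networks [8, 12]. Positivity of a kernel is commonly derived from linear independence of features [4, 5, 10]. The rigidity property is classical, and Caffarelli and Crandall [2] prove much stronger results. Our proof of it is a global form of the usual semiconvexity and semiconcavity argument; see [3] and the discussion in [6].

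Section 2 fixes the setting and Section 3 presents the theorem. Section 4 records a short proof of the other theorem proved in [1], on the Gauss–Newton flow. Complete proofs are in the appendices.

## 2 Physics-Informed Neural Networks

Let $\Omega\subset\mathbb R^d$ be a bounded domain. For $u:\overline\Omega\to\mathbb R^n$, write
$$\Phi[u](x)=(\partial^\alpha u(x))_{|\alpha|\le k}\in\mathbb R^q,\qquad q=n\binom{d+k}{k},$$
where $\alpha$ ranges over multi-indices. Given $R:\mathbb R^q\to\mathbb R$, the problem to be solved is
$$R(\Phi[u])=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .$$
A source term would not change the kernel. Accordingly, the PDE is called *nonlinear* when $R$ is not affine. For example, the Burgers operator $\partial_\tau u+u\,\partial_xu$ corresponds to a quadratic $R$.

A PINN replaces $u$ by a network $u_\theta$. It penalizes $u_\theta-g$ at boundary points $x^b_1,\dots,x^b_{N_b}$, and the residual $r_\theta=R(\Phi[u_\theta])$ at collocation points $x^r_1,\dots,x^r_{N_r}$. These points are fixed, and $N_r\ge1$.

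## 3 The Tangent Kernel of a PINN

We use the network of [1], written neuron by neuron:
$$u_\theta(x)=c+\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j\cdot x+b_j).$$
The output parameters are $c,a_j\in\mathbb R^n$, and the hidden parameters are $\eta_j=(w_j,b_j)\in\mathbb R^{d+1}$. At initialization, all coordinates of $\theta$ are independent standard Gaussians.

Let $\mathcal I$ list the pairs $(x_i^b,0)$, followed by the pairs $(x^r_i,\alpha)$ with $|\alpha|\le k$. The loss depends on the network only through the vector
$$z=(\partial^\alpha u_\theta(x))_{(x,\alpha)\in\mathcal I}=(z^b,z_1,\dots,z_{N_r}),$$
where $z^b$ holds the boundary values and $z_i=\Phi[u_\theta](x_i^r)$. The NTK is
$$K=JJ^T,\qquad J=\partial_\theta[F(z)],\qquad F(z)=\big(z^b,R(z_1),\dots,R(z_{N_r})\big),$$
and $K(0)$ denotes its value at initialization.

Define vectors $e$ and $h(w,b)$ in $\mathbb R^{\mathcal I}$ by
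$$e_{x,\alpha}=\mathbf 1_{\{\alpha=0\}},\qquad h_{x,\alpha}(w,b)=w^\alpha\sigma^{(|\alpha|)}(w\cdot x+b).$$
With $\otimes$ denoting the Kronecker product, differentiating the network in $x$ gives
$$z=e\otimes c+\frac1{\sqrt m}\sum_{j=1}^m h(\eta_j)\otimes a_j. \tag{1}$$
The limit will be described by the two deterministic matrices
$$\Sigma=\big(ee^T+\mathbb E[hh^T]\big)\otimes I_n,\qquad \Gamma=\Sigma+\mathbb E[Dh\,Dh^T]\otimes I_n. \tag{2}$$
Here $D$ denotes the Jacobian, and the expectations are over $(w,b)\sim\mathcal N(0,I_{d+1})$.

### 3.1 The limit for linear and nonlinear PDEs

**Assumption 3.1 (on $R$ and $\sigma$).** The function $R$ is $C^1$. The activation $\sigma$ is $C^{k+1}$, and $\sigma^{(k+1)}$ grows at most polynomially.

The lower derivatives of $\sigma$ then also grow at most polynomially, so the expectations in (2) are finite.

**Theorem 3.2** (cf. [1, Theorem 3.4]). *Let Assumption 3.1 hold.*

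*(a) As $m\to\infty$, the matrix $K(0)$ converges in distribution to*
$$\bar K=DF(Z)\,\Gamma\,DF(Z)^T,\qquad Z\sim\mathcal N(0,\Sigma).$$

*(b) Suppose that none of $\sigma',\dots,\sigma^{(k)}$ vanishes identically. Then $\bar K$ is deterministic if and only if $R$ is affine. If $R$ is not affine, none of the $N_r$ diagonal entries belonging to the residuals is almost surely constant.*

*Proof.* The full argument is in Appendix A, and the idea is the following. The vector $z$ is linear in the output parameters. Its covariance given the hidden layer is therefore the output layer's contribution to $\partial_\theta z\,\partial_\theta z^T$, and the convergence of that contribution also gives the Gaussian limit of $z$. For (b), a constant diagonal entry means that $\nabla R$ has constant length after a linear change of variables. ∎

**Remark 3.3.** Theorem 3.2 uses none of the assumptions of [1] on the training trajectory. Two points about the activation deserve mention. We read the derivative bound in [1, Assumption B.2(iii)] as including $\sigma^{(k+1)}$, since the kernel can diverge otherwise. Also, among the activations allowed in [1], the condition in (b) can fail only for affine ones, and for these the statement in [1] can be false. Appendix B gives both counterexamples and settles the affine case exactly.

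Table 1 compares the two proofs.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Limit of $\partial_\theta z\,\partial_\theta z^T$ | Law of large numbers, four parameter types (Lemma C.2) | Law of large numbers, applied to (3) |
| Gaussian limit of $z$ | Central limit theorem (Proposition C.1) | Follows from the first row |
| Covariance of the limit | Uniform integrability and a double sum (Proposition C.1) | Already computed in the first row |
| Limit of $K(0)$ | Slutsky's lemma and continuity | The same |
| Randomness of $\bar K$ | Asserted | Proved for every nonaffine $C^1$ function $R$ |

*Table 1: The steps of the two arguments.*

## 4 Convergence of the Gauss–Newton flow

The other theorem proved in [1] holds at any width and is independent of Section 3. Let $\rho(\theta)$ stack the boundary errors $u_\theta(x_i^b)-g(x_i^b)$ and the residuals $r_\theta(x_i^r)$. Set $J=\partial_\theta\rho$ and $L=\frac12|\rho|^2$. Constant weights in the loss can be absorbed into $\rho$. We write $\dagger$ for the Moore–Penrose inverse.

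**Theorem 4.1** (cf. [1, Theorem 4.2]). *Along any solution of $\partial_t\theta=-(J^TJ)^\dagger\nabla L$, one has*
$$\partial_t\rho=-U(t)\Delta(t)U(t)^T\rho,$$
*with $U(t)$ orthogonal and $\Delta(t)$ diagonal with entries in $\{0,1\}$. As long as $J$ has full row rank, $L(\theta(t))=\exp(-2t)\,L(\theta(0))$. If this holds for all $t\geq 0$, the loss tends to its global infimum $0$.*

*Proof.* See Appendix C. ∎

The proof replaces the singular value computation of [1] by the fact that $J(J^TJ)^\dagger J^T$ is an orthogonal projection. This view is familiar from natural gradient methods [11, 16], and we claim no novelty for it.

## 5 Conclusion

At infinite width, the initial NTK of a PINN is a fixed function of a Gaussian vector. One law of large numbers identifies both the function and the vector, and eikonal rigidity shows that only linear equations make the function constant. Like the theorem of [1], our argument concerns one hidden layer with Gaussian initialization. We have not revisited the separate propositions of [1] on the kernel during training and on the Hessian.

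## Supplemental Material

There are three appendices.

- Appendix A: Proof of Theorem 3.2
- Appendix B: Details about the Assumptions
- Appendix C: Proof of Theorem 4.1

We write $|\cdot|$ for the Euclidean norm. Besides the strong law of large numbers, we use two textbook results.

- *Slutsky's lemma.* If $X_m\to X$ in distribution and $Y_m$ tends in probability to a constant $y$, then $\varphi(X_m,Y_m)\to\varphi(X,y)$ in distribution for every continuous $\varphi$. No independence is required.
- *Peano's theorem.* A bounded continuous vector field on $\mathbb R^q$ has an integral curve defined on $[0,\infty)$ starting from any given point.

## A Proof of Theorem 3.2

We begin with the classical rigidity property, which is needed only for part (b).

**Lemma A.1.** *If $f\in C^1(\mathbb R^q)$ and $|\nabla f|$ is constant, then $f$ is affine.*

*Proof.* The case $\nabla f\equiv0$ is trivial, so we normalize $|\nabla f|\equiv1$. Fix $y,v\in\mathbb R^q$. By Peano's theorem there is a curve with $\gamma'=\nabla f(\gamma)$ and $\gamma(0)=y$. For $t>0$, the vector $p=\gamma(t)-y$ satisfies $|p|\le t$ and $f(y+p)=f(y)+t$. As $f$ is $1$-Lipschitz, $f(y\pm v)\ge f(y)+t-|p\mp v|$. Adding these and using the parallelogram law gives
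$$f(y+v)+f(y-v)-2f(y)\ \ge\ 2t-2\sqrt{t^2+|v|^2}\ \xrightarrow[t\to\infty]{}\ 0 .$$
The same holds for $-f$, so $f(y+v)+f(y-v)=2f(y)$. Differentiating in $v$ gives $\nabla f(y+v)=\nabla f(y-v)$ for all $y,v$. Hence $\nabla f$ is constant. ∎

*Proof of Theorem 3.2(a).* Draw the neurons $(a_j,\eta_j)$ from one infinite i.i.d. sequence. By (1) and the chain rule,
$$K(0)=DF(z)\,(S_m+T_m)\,DF(z)^T,$$
where the output and hidden parameters contribute, respectively,
$$S_m=\Big(ee^T+\frac1m\sum_{j=1}^m h(\eta_j)h(\eta_j)^T\Big)\otimes I_n,\qquad
T_m=\frac1m\sum_{j=1}^m \big(Dh(\eta_j)Dh(\eta_j)^T\big)\otimes a_ja_j^T. \tag{3}$$
Since $a_j$ is independent of $\eta_j$ and $\mathbb E[a_ja_j^T]=I_n$, the law of large numbers gives $(S_m,S_m+T_m)\to(\Sigma,\Gamma)$ almost surely.

Given the $\eta_j$, formula (1) expresses $z$ as a linear image of the standard Gaussian vector $(c,a_1,\dots,a_m)$, and its conditional law is exactly $\mathcal N(0,S_m)$. Thus $z$ has the law of $S_m^{1/2}\xi$, with $\xi$ standard Gaussian and independent of $S_m$. The square root is continuous on positive semidefinite matrices, so $S_m^{1/2}\xi\to\Sigma^{1/2}\xi$ almost surely. Hence $z\to Z$ in distribution. As $DF$ is continuous, Slutsky's lemma gives the claim. ∎

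*Proof of Theorem 3.2(b).* If $R$ is affine, then $DF$ is constant, and so is $\bar K$.

For the converse, fix a collocation point $x=x_i^r$, and let $Z_i,\Sigma_i,\Gamma_i$ be the corresponding blocks of $Z,\Sigma,\Gamma$. By (2), $\Sigma_i=A\otimes I_n$, where
$$\lambda^TA\lambda=\lambda_0^2+\mathbb E\Big[\Big(\sum_{|\alpha|\le k}\lambda_\alpha\,\sigma^{(|\alpha|)}(s)\,w^\alpha\Big)^2\Big],\qquad s=w\cdot x+b .$$
Suppose this is zero, so that $\lambda_0=0$. The pair $(w,s)$ has a positive density on $\mathbb R^{d+1}$, so by continuity the sum vanishes for all $(w,s)$. It is a polynomial in $w$, hence $\lambda_\alpha\sigma^{(|\alpha|)}\equiv0$ for every $\alpha$, which gives $\lambda=0$. Therefore $\Gamma_i\succeq\Sigma_i\succ0$.

The diagonal entry of $\bar K$ at $x$ equals
$$\nabla R(Z_i)^T\,\Gamma_i\,\nabla R(Z_i)=\big|\nabla f(\Gamma_i^{-1/2}Z_i)\big|^2,\qquad f(y):=R(\Gamma_i^{1/2}y).$$
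The vector $\Gamma_i^{-1/2}Z_i$ has a positive density on $\mathbb R^q$. If the entry is almost surely constant, the continuous function $|\nabla f|$ is therefore constant everywhere. By Lemma A.1, $f$ is affine, and so is $R$. ∎

## B Details about the Assumptions

This appendix justifies Remark 3.3 and is not used in the proof above.

**The derivative of order $k+1$.** Assumption B.2(iii) of [1] mentions the derivatives of $\sigma$ up to order $k+1$, but its printed bound stops at order $k$. Some control of the last derivative is necessary. Take $d=n=k=1$, the operator $u'+u^2$, the collocation point $0$, and an activation with $\sigma'(s)=\sin(\exp(s^2))$. Then
$$\partial_{b_j}r_\theta(0)=\frac{a_jw_j\,\sigma''(b_j)}{\sqrt m}+\frac{2u_\theta(0)\,a_j\,\sigma'(b_j)}{\sqrt m}.$$
Regard the two terms as vectors indexed by $j$. The norm of the first tends to infinity almost surely, because $\mathbb E[\sigma''(b)^2]=\infty$. The norm of the second is bounded in probability, because $|\sigma'|\le1$ and $\mathbb E[u_\theta(0)^2]=1+\mathbb E[\sigma(b)^2]<\infty$. Hence a diagonal entry of $K(0)$ tends to infinity in probability.

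**Affine activations.** The condition in Theorem 3.2(b) fails only if $k\geq1$ and $\sigma$ is a polynomial of degree less than $k$. Since [1] assumes that $\sigma'$ is bounded, such a $\sigma$ must be affine. A nonlinear PDE can then have a deterministic limit. For $\sigma(s)=s$ and the operator $u'+(u'')^2$, one has $r_\theta=u_\theta'$ for every $\theta$, so the kernel is that of a linear equation.

Theorem 3.2 nevertheless decides all these cases. Let $\sigma$ be a polynomial of degree $\kappa<k$, with $\kappa=0$ for constants. The derivatives of $u_\theta$ of order above $\kappa$ vanish for every $\theta$. Thus $K$ is also the kernel of the function $R_0$ obtained from $R$ by setting those arguments to zero. Theorem 3.2 applies to $R_0$ with $\kappa$ in place of $k$, and shows that $\bar K$ is deterministic exactly when $R_0$ is affine.

## C Proof of Theorem 4.1

*Proof.* Put $B=J^TJ$ and $P=JB^\dagger J^T$. Since $\nabla L=J^T\rho$, the chain rule gives $\partial_t\rho=-P\rho$. The matrix $P$ is symmetric, and $P^2=JB^\dagger BB^\dagger J^T=P$. By the spectral theorem, $P=U\Delta U^T$ with $U$ and $\Delta$ as stated.

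Moreover, $J^T(I-P)J=B-BB^\dagger B=0$. If $J$ has full row rank, it is surjective, and so $P=I$. Then $\partial_t\rho=-\rho$, which gives $L(\theta(t))=\exp(-2t)\,L(\theta(0))$. ∎
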